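# A Sharp Parameter Threshold for a Conjugate Gradient Method on Convex Functions in Hilbert Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Liu, and Wang use one conjugate gradient direction, depending on a parameter $c>0$, in two methods. The first has a hyperplane projection step, and the second (NCGM) has only an Armijo line search. We determine when the second method is stable without the projection. Let the objective be convex on a real Hilbert space, have an $L$-Lipschitz gradient, and attain its minimum. If $c\ge1$, the iterates of NCGM converge weakly to a minimizer, and the error is at most $KR^2/k$, where $R$ is the initial distance to the solution set and $K$ is independent of the dimension. If $c<1$, both conclusions fail on $\ell^2$, for every $L$ and all line search parameters. The iterates can have a circle of weak cluster points. They can also tend to infinity while the error decays like $k^{-p(c)}$, where $p(c)=c\sqrt{3/(1+2c^2)}<1$. The same lower bound on the error holds in $\mathbb R^n$ for $k<n$. For $c<1$ and $q<c$, we also prove an $O(k^{-q})$ upper bound when $L$ is sufficiently small.

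## 1. Introduction

Let $\mathscr H$ be a real Hilbert space, for example $\mathbb R^n$ or $\ell^2$. We consider the problem

$$\min_{x\in\mathscr H}f(x),\tag{1}$$

where $f$ is convex with gradient $g$. Problem (1) is equivalent to the monotone equation $g(x)=0$.

Building on [2, 3], Sun, Liu, and Wang [1] introduced the direction

$$d_0=-g_0,\qquad d_k=-\theta_kg_k+\beta_kd_{k-1},\qquad \theta_k=c+\frac{\langle g_k,d_{k-1}\rangle}{\|d_{k-1}\|^2},\qquad\beta_k=\frac{\|g_k\|^2}{\|d_{k-1}\|^2},\tag{2}$$

where $g_k=g(x_k)$ and $c>0$. They used it in two methods on $\mathbb R^n$.

(i) MPCGM solves monotone equations. Each iteration ends with a hyperplane projection step, so the distance to every solution is nonincreasing [1, Lemma 5].

(ii) NCGM minimizes a smooth function and has no projection step. It satisfies $\liminf\|g_k\|=0$ if the gradient is Lipschitz and the initial level set is bounded [1, Theorem 2].

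Both methods apply to (1), which raises a question: *is the projection step needed to keep the iterates near the solution set and to make them converge?* The answer turns out to depend on $c$. The theory in [1] treats all values of $c$ alike, while the experiments there use $c=1$ for MPCGM and $c=0.01$ for NCGM.

For steepest descent with an Armijo search, convergence of the whole sequence in $\mathbb R^n$ is classical [4, 5]. So is the dimension-free $O(1/k)$ rate of the gradient method [6]. Alvarez and Attouch [7] proved weak convergence of an inertial proximal method whose momentum is bounded away from one. For more general descent directions, convergence of the iterates was obtained under analyticity [8] or a growth condition [9]. For such directions, the usual $O(1/k)$ estimate involves the diameter of a level set, not the initial distance to a solution. Recent complexity bounds for nonlinear conjugate gradient methods assume strong convexity and exact line search [10], or insert accelerated gradient steps [11].

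On the negative side, Bolte and Pauwels [12] showed that steepest descent with exact line search can fail to converge on a smooth convex function. Baillon [13] constructed a subgradient flow that converges weakly but not strongly. Our examples differ from both: they persist for arbitrarily small trial steps, and even weak convergence fails. To our knowledge, the threshold proved here has not been observed before.

Sections 2 and 3 give the convergence results for $c\ge1$ and $c<1$, respectively. Section 4 constructs the counterexamples, and Section 5 concludes. For convex functions with an $L$-Lipschitz gradient and a minimizer, the contributions are the following.

(i) For $c\ge1$, NCGM converges weakly and has a dimension-free $O(1/k)$ rate. No level set is assumed to be bounded (Theorem 1).

(ii) For every $c<1$ and every $L>0$, weak convergence, boundedness of the iterates, and the $O(1/k)$ rate can each fail on $\ell^2$ (Theorem 3).

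(iii) For $c<1$ and $L\to0$, the best dimension-free exponent lies between $c$ and

$$p(c)=c\sqrt{\frac{3}{1+2c^2}}\tag{3}$$

(Theorem 2 and Corollary 1).

## 2. Conjugate Gradient Method with $c\ge1$

**Assumption 1**

(1) The function $f:\mathscr H\to\mathbb R$ is convex, and its set $\mathscr X^*$ of minimizers is nonempty.

(2) The gradient $g$ is Lipschitz continuous on $\mathscr H$ with constant $L>0$.

**Algorithm 1** (NCGM [1]).

Step 0: choose $x_0\in\mathscr H$, $c>0$, and $\rho,\gamma\in(0,1)$. Let $k=0$.

Step 1: stop if $g_k=0$. Otherwise, compute $d_k$ from (2).

Step 2: let $\alpha_k$ be the largest $\alpha\in\{1,\rho,\rho^2,\dots\}$ with

$$f(x_k+\alpha d_k)-f(x_k)\le\gamma\alpha\langle g_k,d_k\rangle.\tag{4}$$

Step 3: put $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and return to Step 1.

If the method stops, we keep the sequence constant afterwards. The one-step estimates and sums below refer to the steps actually taken.

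Let $\Pi_y$ be the orthogonal projector onto $y^\perp$. For $k\ge1$, formula (2) reads

$$d_k=\mathcal D(g_k,d_{k-1}),\qquad \mathcal D(g,d):=-cg+\frac{\|g\|^2}{\|d\|^2}\Pi_gd.\tag{5}$$

Fix $x^*\in\mathscr X^*$ and write

$$R_k=\|x_k-x^*\|,\qquad\Delta_k=f(x_k)-f(x^*),\qquad t_k=\frac{\|\Pi_{g_k}d_k\|}{\|g_k\|},\qquad T(t)=\frac t{c^2+t^2}.$$

Assumption 1 gives

$$0\le\Delta_k\le\langle g_k,x_k-x^*\rangle\le\|g_k\|R_k,\qquad\Delta_k\le LR_k^2/2.\tag{6}$$

**Lemma 1.** *Let Assumption 1 hold, let $c>0$, and put $M=c+1/(2c)+L$. There is $m=m(c,L,\rho,\gamma)>0$ such that*

$$|t_{k+1}-T(t_k)|\le L,\tag{7}$$

$$\|d_k\|\le M\|g_k\|,\qquad R_{k+1}\le(1+ML)R_k,\qquad\Delta_k-\Delta_{k+1}\ge m\|g_k\|^2.\tag{8}$$

*Proof.* From (5) and the identity $\|g\|\|\Pi_gd\|=\|d\|\|\Pi_dg\|$, we get

$$t_{k+1}=\frac{\|\Pi_{d_k}g_{k+1}\|}{\|d_k\|},\qquad T(t_k)=\frac{\|\Pi_{d_k}g_k\|}{\|d_k\|}.$$

The second equality also holds for $k=0$, where both sides vanish. Since $\|g_{k+1}-g_k\|\le L\|d_k\|$, inequality (7) follows.

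As $T\le1/(2c)$, we obtain the first inequality in (8). The second follows from $\|g_k\|\le LR_k$.

Finally, $\langle g_k,d_k\rangle\le-C\|g_k\|^2$ with $C=\min\{1,c\}$. By the descent lemma, (4) holds whenever $\alpha\le2(1-\gamma)C/(LM^2)$. Hence we may take $m=\gamma C\min\{1,2\rho(1-\gamma)C/(LM^2)\}$. □

The next lemma measures how far $d_k$ can point away from $x^*$. Its recursion for a positive part is modelled on [7], but for $c=1$ the coefficient is not bounded away from one. Put

$$r_k=\frac{\max\{0,\langle d_k,x_k-x^*\rangle\}}{\|g_k\|^2},\qquad\bar R_N=\max_{k\le N}R_k.$$

**Lemma 2.** *If Assumption 1 holds and $c\ge1$, then*

$$\sum_{k<N}r_k^3\|g_k\|^2\le M^2N\bar R_N^2,\qquad\forall N\ge1.\tag{9}$$

*Proof.* Since $c\ge1$, we have $(1+t_k^2)\|g_k\|^2\le\|d_k\|^2\le M^2\|g_k\|^2$. Monotonicity of $g$ gives $\langle g_{k+1},d_k\rangle\ge\langle g_k,d_k\rangle\ge-\|d_k\|^2$, so $\theta_{k+1}\ge c-1\ge0$. By (2) and (6),

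$$\langle d_{k+1},x_{k+1}-x^*\rangle\le\beta_{k+1}\left(\langle d_k,x_k-x^*\rangle+\alpha_k\|d_k\|^2\right).$$

Dividing by $\|g_{k+1}\|^2$ yields

$$r_{k+1}\le\frac{r_k}{1+t_k^2}+1\le r_k-\frac{r_kt_k^2}{M^2}+1.$$

As $r_0=0$, summation gives $\sum_{k<N}r_kt_k^2\le M^2N$.

By (6), the component of $d_k$ along $g_k$ has a nonpositive inner product with $x_k-x^*$. Therefore $r_k\|g_k\|\le t_kR_k$, and (9) follows. □

**Theorem 1.** *Let Assumption 1 hold and $c\ge1$. Then the sequence generated by NCGM converges weakly to a point of $\mathscr X^*$. Moreover, there is $K=K(c,L,\rho,\gamma)$ such that, for every $x^*\in\mathscr X^*$ and $k\ge1$,*

$$\|x_k-x^*\|\le K\|x_0-x^*\|,\qquad f(x_k)-f(x^*)\le\frac{K\|x_0-x^*\|^2}k.\tag{10}$$

*Proof.* For $k<N$, inequalities (6) and (8) give $\Delta_k-\Delta_{k+1}\ge m\Delta_k^2/\bar R_N^2$. Thus $1/\Delta_k$ increases by at least $m/\bar R_N^2$ at each of these steps. Using (8) once more, we get

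$$\Delta_N\le\frac{\bar R_N^2}{mN},\qquad\sum_{k\ge N}\|g_k\|^2\le\frac{\bar R_N^2}{m^2N}.\tag{11}$$

Expanding the square gives

$$R_{k+1}^2\le R_k^2+\varepsilon_k,\qquad\varepsilon_k:=(2r_k+M^2)\|g_k\|^2.\tag{12}$$

By Hölder's inequality, (9), and (11),

$$\sum_{N\le k<2N}r_k\|g_k\|^2\le\left(2M^2N\bar R_{2N}^2\right)^{1/3}\left(\frac{\bar R_{2N}^2}{m^2N}\right)^{2/3}.$$

Hence, for a constant $K_1=K_1(M,m)$,

$$\sum_{N\le k<2N}\varepsilon_k\le K_1N^{-1/3}\bar R_{2N}^2.\tag{13}$$

Choose $N_0$ with $K_1N_0^{-1/3}\le1/2$. For $N\ge N_0$, inequalities (12) and (13) imply $\bar R_{2N}^2\le(1-K_1N^{-1/3})^{-1}\bar R_N^2$. Taking $N=2^jN_0$ and using (8), we obtain

$$\sup_kR_k^2\le(1+ML)^{2N_0}R_0^2\prod_{j\ge0}\left(1-2^{-1-j/3}\right)^{-1}.$$

The product is finite. Together with (11), this proves (10).

Now (13) shows that $\sum\varepsilon_k<\infty$. By (12), $\|x_k-x^*\|$ converges for every $x^*\in\mathscr X^*$. Every weak cluster point belongs to $\mathscr X^*$, because $\Delta_k\to0$ and $f$ is weakly lower semicontinuous. By Opial's lemma [16], these two properties imply weak convergence to a point of $\mathscr X^*$. □

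## 3. Conjugate Gradient Method with $c<1$

From now on, $0<c<1$ and $s=\sqrt{1-c^2}$. The fixed point $0$ of $T$ is now repelling, and $T$ has an attracting fixed point at $s$. Thus, even where the gradient is constant, a small component of $d_k$ orthogonal to $g_k$ grows until its length approaches $s\|g_k\|$.

**Lemma 3.** *For $0<\varepsilon<s/2$, there are $j_0$ and $L_0>0$, depending only on $c$ and $\varepsilon$, with the following property. If Assumption 1 holds with $L\le L_0$, then $t_k>s+\varepsilon$ for at most $j_0$ indices $k$.*

*Proof.* Let $I=[s/2,1/(2c)+1]$. The derivative of $\log T$ with respect to $\log t$ is $(c^2-t^2)/(c^2+t^2)\in(-1,1)$. In this variable, $T$ is therefore a contraction on every compact interval centred at $\log s$. So there is $j_0\ge1$ such that the iterates of $T$ satisfy $|T^j-s|\le\varepsilon/2$ on $I$ for all $j\ge j_0$.

The map $T$ is Lipschitz on $[0,\infty)$. By (7), we can choose $L_0\le1$ so that $|t_{k+j}-T^j(t_k)|\le\varepsilon/2$ for $j\le2j_0$.

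Let $k$ be the first index with $t_k>s+\varepsilon$. Then $t_k\in I$, and so $|t_{k+j}-s|\le\varepsilon$ for $j_0\le j\le2j_0$. These values again lie in $I$. By induction, the inequality holds for all $j\ge j_0$. □

**Theorem 2.** *Let Assumption 1 hold and $0<c<1$. There are $q>0$ and $K$, depending only on $c,L,\rho,\gamma$, such that*

$$f(x_k)-f(x^*)\le K\|x_0-x^*\|^2k^{-q},\qquad\forall k\ge1,\ x^*\in\mathscr X^*.\tag{14}$$

*Any prescribed $q\in(0,c)$ is admissible, with $K$ depending also on $q$, if $L$ is sufficiently small in terms of $c,q,\gamma$.*

*Proof.* The operator $y\mapsto\langle g,y\rangle d+\langle d,y\rangle g$ has no eigenvalue above $\|g\|\|d\|+\langle g,d\rangle$. Hence

$$2\langle g,y\rangle\langle d,y\rangle\le(\|g\|\|d\|+\langle g,d\rangle)\|y\|^2,$$

and the right side is nonnegative. Taking $y=x_k-x^*$ and using (6) and $\alpha_k\le1$, we get

$$\Delta_k(R_{k+1}^2-R_k^2)\le\Lambda_kR_k^2,\qquad\Lambda_k:=\|g_k\|\|d_k\|+\langle g_k,d_k\rangle+\frac L2\|d_k\|^2.$$

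Suppose that, for some $b>0$ and all but at most $j_0$ indices,

$$\Lambda_k\le b(\Delta_k-\Delta_{k+1}).\tag{15}$$

Since $(1+bx)(1-x)^b\le1$ on $[0,1]$, the quantity $R_k^2\Delta_k^b$ does not increase at a step satisfying (15). Using (8) at the other steps gives

$$R_k^2\Delta_k^b\le K_2:=(1+ML)^{2j_0}R_0^2\Delta_0^b.$$

By (6) and (8), $\Delta_k-\Delta_{k+1}\ge m\Delta_k^{2+b}/K_2$. Consequently $\Delta_k^{-1-b}\ge mk/K_2$. As $\Delta_0\le LR_0^2/2$, this is (14) with $q=1/(1+b)$.

By (8), condition (15) always holds with $j_0=0$ and $b=(M+LM^2/2)/m$. This proves the first assertion.

For small $L$, every unit step is accepted, and $\Delta_k-\Delta_{k+1}\ge(c-LM^2/2)\|g_k\|^2$. If $t_k\le s+\varepsilon$, then $\Lambda_k\le(1+\varepsilon-c+LM^2/2)\|g_k\|^2$. By Lemma 3, we may therefore take

$$\frac1{1+b}=\frac{c-LM^2/2}{1+\varepsilon},$$

which is arbitrarily close to $c$. □

## 4. Counterexamples for $c<1$

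Fix $c,\rho,\gamma\in(0,1)$ and $L>0$. We prescribe the iterates along a curve, solve (5) for the gradients, and then fit a convex function to these data. Fitting a convex function to a prescribed trajectory is an idea used in [12, 14]. Our fitting step is a form of smooth convex interpolation [15], based on the following property of the Moreau envelope [17].

**Lemma 4.** *Let $h:\mathscr H\to\mathbb R$ be convex and continuous, and let $\lambda>0$. Then*

$$f(x)=\min_z\left\{h(z)+\frac{\|x-z\|^2}{2\lambda}\right\}$$

*is convex and has a $1/\lambda$-Lipschitz gradient. If $g\in\partial h(z)$ and $x=z+\lambda g$, then $\nabla f(x)=g$ and $f(x)=h(z)+\lambda\|g\|^2/2$.*

### 4.1. Two Curves

Let $\mathscr H=L^2(\mathbb R)\oplus\mathbb R^2$, which is isometric to $\ell^2$. Let $U_\tau$ translate the first component by $\tau$ and rotate the second by the angle $\tau$. For $0\le\eta<1$, put

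$$\xi=\left(\sqrt{1-\eta}\,(2/\pi)^{1/4}e^{-r^2},\ (\sqrt\eta,0)\right),$$

where $r$ is the variable in $L^2(\mathbb R)$. The curve $U_\tau\xi$ is smooth, and

$$\Psi(\tau):=\langle\xi,U_\tau\xi\rangle=(1-\eta)e^{-\tau^2/2}+\eta\cos\tau.$$

Denote its first two derivatives at $0$ by $\xi'$ and $\xi''$. Then $\xi'$ is orthogonal to $\xi$ and $\xi''$, and

$$\|\xi\|=\|\xi'\|=1,\qquad\langle\xi,\xi''\rangle=-1,\qquad\|\xi''\|^2=3-2\eta.$$

Set $\nu=2\sqrt3\,c/s$. We use two choices of parameters.

Case (I): $\eta=0$, and $\mu$ is the positive root of $\mu^2+\nu\mu=1$.

Case (II): $\mu=0$, and $\eta>0$ is sufficiently small.

In both cases, $e^{\mu\tau}\Psi(\tau)$ and each of its derivatives are bounded on $\mathbb R$. Define

$$V=\sqrt{1+\mu^2},\qquad W=\sqrt{3-2\eta+\mu^2},\qquad u=\frac{\mu\xi+\xi'}V,\qquad v=\frac{\mu\xi'+\xi''}W.$$

The vectors $u,v$ are orthonormal. Our models for the iterates, gradients, and function values are

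$$X(\tau)=e^{\mu\tau}U_\tau\xi,\qquad Y(\tau)=-e^{-(\mu+\nu)\tau}U_\tau(cu+sv),\qquad\Phi(\tau)=\frac{cV}\nu e^{-\nu\tau}.$$

They satisfy $X'(0)=Vu$, $X''(0)=\mu Vu+Wv$, and $\Phi'=\langle Y,X'\rangle$.

The gaps in the convexity inequality, along the curve and at the origin, are

$$D(\tau)=\Phi(\tau)-\Phi(0)-\langle Y(0),X(\tau)-X(0)\rangle,$$

$$D_*=\langle Y(0),X(0)\rangle-\Phi(0)=\frac sW-\frac{c\mu}V-\frac{cV}\nu.$$

**Lemma 5.** *In both cases, $D_*>0$, the function $D-\Phi$ is bounded, and $D(\tau)\ge a_0\min\{1,\tau^2\}$ on $\mathbb R$ for some $a_0>0$.*

*Proof.* We have $D(0)=D'(0)=0$ and

$$D(\tau)=D_*+\Phi(\tau)+e^{\mu\tau}\left[\frac cV(\mu\Psi-\Psi')+\frac sW(\Psi''-\mu\Psi')\right](\tau).\tag{16}$$

Thus $D-\Phi$ is bounded.

In Case (I), $\mu\nu+V^2=2$, so $D_*=s/W-s/(\sqrt3V)>0$. For $\mu=\eta=0$, we have $D_*=s/(2\sqrt3)>0$. In either situation, (16) becomes

$$e^{\tau^2/2-\mu\tau}D(\tau)=D_*e^{\tau^2/2-\mu\tau}+\frac{cV}\nu e^{\tau^2/2-(\mu+\nu)\tau}+\frac cV(\mu+\tau)+\frac sW(\tau^2+\mu\tau-1).$$

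The right side vanishes at $0$ together with its first derivative, and its second derivative is at least $2s/W$. Hence $D(\tau)\ge(s/W)\tau^2e^{\mu\tau-\tau^2/2}$. Also, $\liminf_{|\tau|\to\infty}D(\tau)\ge D_*$. The required lower bound follows in these two situations.

For $\mu=0$, replacing $\eta=0$ by a small $\eta>0$ changes $D_*$, $D$, and $D''$ by $O(\eta)$, uniformly in $\tau$. It preserves $D(0)=D'(0)=0$. The change in $D$ is therefore $O(\eta)\min\{1,\tau^2\}$, which proves Case (II). □

### 4.2. Iterates and Gradients

Put $\omega=\nu+2\mu$, $p=\nu/\omega$, and $\kappa=V/\omega$. In Case (I), $\omega=\sqrt{\nu^2+4}$, so $p$ is the number $p(c)$ in (3). In Case (II), $p=1$. For $k\ge1$, define

$$\tau_k=\frac{\log k}\omega,\qquad x_k=X(\tau_k),\qquad d_k=x_{k+1}-x_k,\qquad S_k=e^{-(\mu+\nu)\tau_k}U_{\tau_k}=k^{-(1+p)/2}U_{\tau_k}.$$

**Lemma 6.** *There is a smooth $\mathscr H$-valued function $\Gamma$, defined near $0$, with $\Gamma(0)=\kappa Y(0)$, such that the vectors $g_k=S_k\Gamma(1/k)$ have the following properties as $k\to\infty$.*

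(a) *Eventually, $d_k=\mathcal D(g_k,d_{k-1})$ and $\|g_{k+1}\|\le\|g_k\|$.*

(b) *The quantity $k(1-\|d_k\|^2/\|g_k\|^2)$ has a positive limit.*

(c) *$\langle\Gamma(1/k),X(\sigma)\rangle\to\kappa\langle Y(0),X(\sigma)\rangle$, uniformly in $\sigma\in\mathbb R$.*

(d) *$g_{k+1}-g_k=\frac\kappa{\omega k}S_k(Y'(0)+o(1))$.*

*Proof.* Let $Z(\epsilon)=X(\omega^{-1}\log(1+\epsilon))$ and

$$\delta_1(\epsilon)=\frac{Z(\epsilon)-Z(0)}\epsilon,\qquad\delta_2(\epsilon)=\frac{\delta_1(\epsilon)-\delta_1(-\epsilon)}\epsilon.$$

Both quotients extend smoothly to $0$, with

$$\delta_1(0)=\kappa u,\qquad\delta_2(0)=\frac\kappa\omega\left(-(\mu+\nu)u+\frac WVv\right).$$

Moreover,

$$d_k=S_k\delta_1(1/k),\qquad d_{k-1}=S_k\delta_1(-1/k).\tag{17}$$

Gram–Schmidt orthonormalization of $\delta_1(-\epsilon),\delta_2(\epsilon)$ gives smooth vectors $u_\epsilon,v_\epsilon$ with $u_0=u$ and $v_0=v$. Write $w=\|\delta_1(-\epsilon)\|$. Then $\delta_1(\epsilon)=w(au_\epsilon+bv_\epsilon)$, where

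$$a=1-\frac{\mu+\nu}\omega\epsilon+O(\epsilon^2),\qquad b=\frac W{\omega V}\epsilon+O(\epsilon^2).$$

On the other hand, (5) gives

$$\mathcal D\big(-w(Au_\epsilon+Bv_\epsilon),\,wu_\epsilon\big)=w\big((cA+B^2)u_\epsilon+(c-A)Bv_\epsilon\big).$$

The map $(A,B)\mapsto(cA+B^2,(c-A)B)$ sends $(c,s)$ to $(1,0)$. Its Jacobian determinant there is $2s^2$, which is positive because $c<1$. By the inverse function theorem, $(a,b)$ has a preimage $(A,B)$ near $(c,s)$ that depends smoothly on $\epsilon$. Define

$$\Gamma(\epsilon)=-w(Au_\epsilon+Bv_\epsilon).$$

(a) The map $\mathcal D$ commutes with positive scalings and orthogonal maps applied to both arguments. Thus (17) gives the recursion. Also, $\|g_{k+1}\|/\|g_k\|=1-(1+p)/(2k)+O(k^{-2})$.

(b) Since $A^2+B^2=a-Ab/B$, we have

$$A^2+B^2-a^2-b^2=\frac\epsilon\omega\left(\mu+\nu-\frac{cW}{sV}\right)+O(\epsilon^2).$$

The expression in parentheses is at least $\nu/2$, because $W\le\sqrt3V$.

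(c) The vector $\Gamma(\epsilon)$ is a combination of $\delta_1(-\epsilon)$ and $\delta_2(\epsilon)$ with continuous scalar coefficients. The derivatives in $\tau$ of

$$\langle X(\tau),X(\sigma)\rangle=e^{2\mu\tau}e^{\mu(\sigma-\tau)}\Psi(\sigma-\tau)\tag{18}$$

are bounded for $|\tau|\le1$, uniformly in $\sigma$. By Taylor's formula, the inner products of the two quotients with $X(\sigma)$ are bounded and converge uniformly in $\sigma$.

(d) Put $\sigma=\tau_{k+1}-\tau_k$ and $S=S_k^{-1}S_{k+1}$. Then

$$S_k^{-1}(g_{k+1}-g_k)=\kappa(Y(\sigma)-Y(0))+k^{-1}(S-I)\Gamma'(0)+O(k^{-2}).$$

Here $\sigma\sim1/(\omega k)$, and $S\to I$ strongly. This proves (d). □

### 4.3. The Objective Function

Set $\lambda=2/L$. For large $k$, define

$$z_k=x_k-\lambda g_k,\qquad e_k=z_{k+1}-z_k,\qquad h_k=-\sum_{j\ge k}\langle g_j,e_j\rangle,\qquad\ell_k(z)=h_k+\langle g_k,z-z_k\rangle.\tag{19}$$

By (17) and Lemma 6(d), both $d_k$ and $e_k$ have the form $S_k(\kappa u+o(1))$. Hence $-\langle g_k,e_k\rangle\sim c\kappa^2k^{-1-p}$. The series in (19) therefore converges, and

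$$h_k\sim\frac{c\kappa^2}pk^{-p}=\kappa\Phi(\tau_k).\tag{20}$$

Write $E_{ik}=h_i-\ell_k(z_i)$.

**Lemma 7.** *There are $\tau_*,a_1>0$ such that, for all sufficiently large $i$ and $k$, we have $\ell_k(0)\le0$ and the following.*

(a) *If $|\tau_i-\tau_k|\le\tau_*$, then $E_{ik}\ge0$. If in addition $i<k$, then $\langle g_k-g_i,d_i\rangle\ge0$.*

(b) *If $|\tau_i-\tau_k|>\tau_*$, then $E_{ik}\ge a_1(i^{-p}+k^{-p})$.*

*Proof.* By (20), $-\ell_k(0)=\kappa k^{-p}(D_*+o(1))$, which is eventually positive.

(a) Lemma 5 gives $V\langle Y'(0),u\rangle=D''(0)>0$. Choose $\tau_*$ so that $\langle Y'(0),U_\sigma u\rangle$ has a positive lower bound for $|\sigma|\le\tau_*$. By Lemma 6(d),

$$\langle g_{l+1}-g_l,e_j\rangle>0,\qquad\langle g_{l+1}-g_l,d_j\rangle>0$$

whenever $j,l$ are large and $|\tau_j-\tau_l|\le\tau_*$. Now

$$E_{ik}=\sum_{j=k}^{i-1}\langle g_j-g_k,e_j\rangle\quad(i\ge k),\qquad E_{ik}=\sum_{j=i}^{k-1}\langle g_k-g_j,e_j\rangle\quad(i<k).$$

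These expressions, and also $\langle g_k-g_i,d_i\rangle$ for $i<k$, are sums of the positive terms above.

(b) Put $\sigma=\tau_i-\tau_k$. We have

$$\langle g_k,x_i-x_k\rangle=k^{-p}\langle\Gamma(1/k),X(\sigma)-X(0)\rangle,\qquad\langle g_k,g_i-g_k\rangle=O(i^{-1-p}+k^{-1-p}).$$

By (20) and Lemma 6(c),

$$E_{ik}=\kappa k^{-p}D(\sigma)+o(i^{-p}+k^{-p}),$$

uniformly as $\min\{i,k\}\to\infty$. By Lemma 5, $D(\sigma)/(1+e^{-\nu\sigma})$ has a positive lower bound for $|\sigma|\ge\tau_*$. Since $k^{-p}e^{-\nu\sigma}=i^{-p}$, assertion (b) follows. □

NCGM begins with a steepest descent step, so we still need an initial part that leads onto the curve.

**Lemma 8.** *For sufficiently large $N$, the terms $(x_k,g_k,d_k)$ with $k<N$ can be replaced by finitely many terms, indexed by integers $J\le k<N$, with the following properties. We have $d_J=-g_J$, and for all $i,k\ge J$, with the definitions (19),*

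$$x_{k+1}=x_k+d_k,\qquad d_{k+1}=\mathcal D(g_{k+1},d_k),\tag{21}$$

$$h_i>0,\qquad\ell_k(0)\le0,\qquad\ell_k(z_i)\le h_i,\tag{22}$$

$$\lambda\|g_{k+1}-g_k\|^2\le2(1-\gamma)c\|g_k\|^2.\tag{23}$$

*Proof.* We first choose $N$ large and then choose $N-J$ large.

*Construction.* Write $\bar g=g_N$ and $d_N=-c\bar g+t_Ny$, where $y\perp\bar g$, $\|y\|=\|\bar g\|$, and $t_N\ge0$. By Lemma 6(b), $0<t_N<s$, and $s-t_N$ has exact order $1/N$. For $0<t<s$,

$$T(t)-t=\frac{t(s^2-t^2)}{c^2+t^2}\ge st(s-t).$$

So we can choose, for $j=N-1,N-2,\dots$, numbers $t_j\in(0,t_{j+1})$ with $T(t_j)=t_{j+1}$. They satisfy

$$\sum_{j<N}t_j\le\frac1s\int_0^{t_N}\frac{dt}{s-t}=O(\log N).\tag{24}$$

In particular, $t_j\to0$ as $j\to-\infty$. Define

$$g_j=\bar g,\quad d_j=-c\bar g+t_jy\quad(J<j<N),\qquad g_J=-d_J=\bar g+\zeta(\bar g-y),$$

where $\zeta>0$ is the small solution of $\zeta/((1+\zeta)^2+\zeta^2)=t_{J+1}$. It exists for large $N-J$, and $\zeta\to0$ as $J\to-\infty$. Put $x_j=x_{j+1}-d_j$.

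Then (21) follows from (5) and Lemma 6(a). Inequality (23) holds because $\|g_{k+1}-g_k\|/\|g_k\|$ is $O(\zeta)$, zero, or $O(1/N)$. Furthermore,

$$e_j=d_j,\quad\ell_j=\ell_N\quad(J<j<N),\qquad e_J=-\bar g+(\lambda-1)\zeta(\bar g-y).$$

All products $\langle g_j,e_j\rangle$ are negative, so every $h_i$ is positive. In view of Lemma 7, two comparisons remain.

*Comparison of $\ell_J$ with $\ell_N$.* We have

$$\ell_J(z)-\ell_N(z)=\zeta\langle\bar g-y,z-z_{J+1}\rangle.$$

At $z_J$, this equals $\zeta\|\bar g\|^2(1-2(\lambda-1)\zeta)$, which is positive for small $\zeta$. For $J<j<N$, we have $\langle\bar g-y,e_j\rangle\le-c\|\bar g\|^2$. Hence

$$\langle\bar g-y,z_i-z_{J+1}\rangle\le-c(i-J-1)\|\bar g\|^2,\qquad J<i\le N.$$

The vector $\bar g-y$ lies in the span of $X(\tau_{N-1})$, $X(\tau_N)$, and $X(\tau_{N+1})$. By (18), $\langle\bar g-y,z-z_N\rangle$ is bounded on $\{0\}\cup\{z_i:i\ge N\}$, independently of $J$. For large $N-J$, it follows that $\ell_J\le\ell_N$ at $0$ and at every $z_i$ with $i>J$.

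*Comparison of $\ell_N$ with $\ell_k$, $k>N$, at the new points.* For $J<j<N$,

$$d_j=-c(1-t_j/t_N)\bar g+(t_j/t_N)d_N.$$

Thus, for $J<i<N$, we can write

$$z_N-z_i=-P\bar g+Qd_N,\qquad P,Q\ge0,\qquad Q=O(\log N),$$

where the last bound comes from (24) and is independent of $J$. The same holds for $i=J$ when $\zeta$ is small. Indeed, adding $e_J$ changes $P$ by $1+O(\zeta)$ and changes $Q\ge t_{N-1}/t_N$ by $O(\zeta)$. Since $\|g_k\|\le\|\bar g\|$, we get

$$\ell_N(z_i)-\ell_k(z_i)=E_{Nk}+\langle g_k-\bar g,z_N-z_i\rangle\ge E_{Nk}+Q\langle g_k-\bar g,d_N\rangle.$$

If $\tau_k-\tau_N\le\tau_*$, both terms are nonnegative by Lemma 7(a). Otherwise, the first is at least $a_1N^{-p}$ and the second is $O(N^{-1-p}\log N)$. The sum is then positive for large $N$. This proves (22). □

**Theorem 3.** *Let $c,\rho,\gamma\in(0,1)$ and $L>0$ be arbitrary. For each of the following statements, there are a function $f$ on $\ell^2$ satisfying Assumption 1 with constant $L$ and an initial point such that NCGM accepts every unit step and the statement holds.*

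(i) *With $p(c)<1$ as in (3), both*

$$k^{p(c)}\big(f(x_k)-\min f\big)\qquad\text{and}\qquad k^{-(1-p(c))/2}\|x_k\|$$

*have finite positive limits.*

(ii) *All level sets of $f$ are bounded, and the weak cluster points of $\{x_k\}$ form a circle of positive radius.*

*Proof.* Take the data of Lemma 8 and set

$$h(z)=\max\Big\{0,\ \sup_{k\ge J}\ell_k(z)\Big\}.$$

The slopes $g_k$ are bounded and $\ell_k(0)\le0$. So $h$ is convex and Lipschitz, with minimum $h(0)=0$. By (22), $h(z_k)=\ell_k(z_k)=h_k$, and therefore $g_k\in\partial h(z_k)$.

Let $f$ be the envelope in Lemma 4. It has an $L/2$-Lipschitz gradient, and

$$\min f=f(0)=0,\qquad\nabla f(x_k)=g_k,\qquad f(x_k)=h_k+\frac\lambda2\|g_k\|^2.$$

By (19), (23), and $\langle g_k,d_k\rangle\le-c\|g_k\|^2$,

$$f(x_{k+1})-f(x_k)=\langle g_k,d_k\rangle+\frac\lambda2\|g_{k+1}-g_k\|^2\le\gamma\langle g_k,d_k\rangle.$$

Hence NCGM, started at $x_J$, accepts every unit step and generates exactly the constructed sequence. Renumbering the sequence from $0$ does not affect the asserted limits.

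In Case (I), $\|x_k\|=k^{\mu/\omega}=k^{(1-p)/2}$ for $k\ge N$. Together with (20), this proves (i).

In Case (II), the sequence is bounded, and its $L^2$ component tends weakly to $0$. Its planar component is $\sqrt\eta(\cos\tau_k,\sin\tau_k)$ for $k\ge N$. Since $\tau_k\to\infty$ and $\tau_{k+1}-\tau_k\to0$, the weak cluster points form a circle. Finally, add $(L/4)\operatorname{dist}(x,\mathscr B)^2$ to $f$, where $\mathscr B$ is a closed ball containing $0$ and all the iterates. The new function has bounded level sets and an $L$-Lipschitz gradient, and the iterates are unchanged. This proves (ii). □

**Corollary 1.** *Let $c,\rho,\gamma\in(0,1)$ and $L>0$. There is $a_2>0$ with the following property. For every $n\ge2$, some function on $\mathbb R^n$ satisfies Assumption 1, has bounded level sets, and admits an initial point $x_0\notin\mathscr X^*$ from which NCGM gives*

$$f(x_k)-\min f\ge a_2\operatorname{dist}(x_0,\mathscr X^*)^2\,k^{-p(c)},\qquad1\le k<n.$$

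*Proof.* Take the function in Theorem 3(i), constructed with constant $L/2$ and minimizer $0$. There is $a_2>0$ with $f(x_k)\ge a_2\|x_0\|^2k^{-p(c)}$ for all $k\ge1$.

Restrict $f$ to an $n$-dimensional subspace containing $x_0,g_0,\dots,g_{n-2}$. Then add $(L/4)\operatorname{dist}(x,\mathscr B)^2$, where $\mathscr B$ is a closed ball containing $0,x_0,\dots,x_{n-1}$. Neither operation changes the first $n-1$ steps or their function values, and $0$ remains a minimizer. □

*Remark 1.* Multiplying $f$ by a positive constant is equivalent to rescaling the first trial step in (4). Since Theorem 3 holds for every $L$, no fixed reduction of that step removes the counterexamples.

*Remark 2.* For $c=0.01$, the value used with NCGM in [1], we have $p(c)<0.018$. This is a worst-case bound in high dimension. It says nothing about the two-variable robot experiment reported there.

## 5. Conclusion

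For convex functions on Hilbert space with a Lipschitz gradient and a minimizer, NCGM is guaranteed to converge weakly exactly when $c\ge1$. The same condition is necessary and sufficient for a guarantee of bounded iterates, and for a dimension-free $O(1/k)$ bound in terms of the initial distance to the solution set. The threshold does not depend on the Lipschitz constant or on the line search parameters.

For $c<1$, the counterexamples require infinite or growing dimension. In that range, we have located the best dimension-free exponent, as $L\to0$, between $c$ and $c\sqrt{3/(1+2c^2)}$. We have not determined its exact value.
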